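# A SHORT PROOF OF THE CONVERGENCE RATE OF THE MODIFIED MANN ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an asymptotically nonexpansive self-mapping of a convex subset of a real Hilbert space, with a fixed point and with $\sum(k_n-1)<\infty$. For the modified Mann iteration with step sizes bounded away from $0$ and $1$, Shehu's theorem gives the best-iterate rate $O(1/\sqrt n)$ for four residuals. We give a short, self-contained proof based on one recursion, $E_{n+1}\le k_n^2E_n$. It needs neither a preliminary boundedness argument nor a convergence lemma for recursive inequalities. It also yields explicit constants and the best-iterate rate $o(1/\sqrt n)$.

**Key Words and Phrases:** Asymptotically nonexpansive mapping, modified Mann iteration, best-iterate rate, square summability, Hilbert space.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J26.

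## 1. Introduction

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty and convex. Following Goebel and Kirk [3], we call $T:C\to C$ *asymptotically nonexpansive* when
$$\|T^nx-T^ny\|\le k_n\|x-y\|\qquad(x,y\in C,\ n\ge1)$$
for some numbers $k_n\ge1$ tending to $1$. The nonexpansive mappings are those for which one can take $k_n\equiv1$. We write $F(T)$ for the fixed point set of $T$.

To approximate fixed points of such mappings, Schu [7, 8] studied the *modified Mann iteration*
$$x_1\in C,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^nx_n. \tag{1.1}$$
The results recalled below for (1.1) all assume that
$$\sum_{n=1}^\infty(k_n-1)<\infty\qquad\text{and}\qquad 0<a\le\alpha_n\le b<1\quad(n\ge1). \tag{1.2}$$
Schu [8] showed, in particular, that $\{x_n\}$ converges weakly to a fixed point when $C$ is closed and bounded.

For the ordinary Krasnoselskii–Mann iteration of a nonexpansive mapping, rates for $\|x_n-Tx_n\|$ can be found in [1, 2]. For (1.1), explicit bounds were obtained by Kohlenbach and Lambov [4] in uniformly convex normed spaces, and by Kohlenbach and Leuştean [5] in uniformly convex hyperbolic spaces. On bounded convex subsets of CAT(0) spaces, [5, Cor. 3.11] gives an iterate with residual below $\varepsilon$ among the first $O(\varepsilon^{-2})$. It is deduced from a more general metastability theorem. Shehu's Hilbert space result allows $C$ to be unbounded and treats four residuals.

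**Theorem 1.1.** ([9, Thm. 3.1]) *Suppose that $C$ is closed, that $T:C\to C$ is asymptotically nonexpansive with $F(T)\ne\emptyset$, and that (1.2) holds. Then, along (1.1), the minimum over $1\le j\le n$ of each of*
$$\|x_j-T^jx_j\|,\qquad\|x_{j+1}-x_j\|,\qquad\|x_{j+1}-T^jx_{j+1}\|,\qquad\|x_j-Tx_j\|$$
*is $O(1/\sqrt n)$.*

The purpose of this note is to simplify the proof. The argument in [9] first obtains boundedness of $\{x_n\}$ from a lemma on recursive inequalities. It then sums a perturbed telescoping inequality, splits the resulting series, and transfers the estimate through a chain of minima. We instead add the accumulated squared residuals to the squared distance from a fixed point. This quantity grows by a factor of at most $k_n^2$ at step $n$, which bounds the first residual in $\ell^2$ at once. The other three residuals are dominated by the first and its shift, so a minimum is taken only at the very end.

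The ingredients are classical. The use of identity (2.1) for this iteration, and the passage from $T^n$ to $T$ through two consecutive indices, go back to Schu [7] and also appear in [9]. Carrying the accumulated decrease inside the Lyapunov function is a device familiar from Robbins and Siegmund [6]. Inequality (3.4) is the usual proof that Krasnoselskii–Mann residuals do not increase, applied to $T^n$. The step from summability to a little-$o$ rate is as in Davis and Yin [2]. What we contribute is the shorter arrangement of these ideas.

Section 2 proves two elementary facts, Section 3 contains the theorem and its proof, and Section 4 records which hypotheses were used.

## 2. Preliminaries

**Lemma 2.1.** *For $u,v\in H$ and $t\in[0,1]$,*
$$\|(1-t)u+tv\|^2+t(1-t)\|u-v\|^2=(1-t)\|u\|^2+t\|v\|^2. \tag{2.1}$$

*Proof.* Expand the left side. The terms in $\langle u,v\rangle$ cancel, and the coefficients of $\|u\|^2$ and $\|v\|^2$ are $1-t$ and $t$. $\square$

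**Lemma 2.2.** *If a nonnegative sequence $\{s_j\}_{j\ge1}$ has $\ell^2$ norm at most $S<\infty$, then $m_n:=\min_{1\le j\le n}s_j$ satisfies $m_n\le S/\sqrt n$ and $m_n=o(1/\sqrt n)$.*

*Proof.* We have $nm_n^2\le\sum_{j\le n}s_j^2\le S^2$ and $\frac n2m_n^2\le\sum_{n/2<j\le n}s_j^2\to0$. $\square$

## 3. Main results

The following statement contains Theorem 1.1. Under (1.2), the product
$$K:=\prod_{n=1}^\infty k_n$$
is finite, because $k_n\le e^{k_n-1}$. Since every factor is at least $1$, we have $k_n\le k_1\cdots k_n\le K$ for all $n$.

**Theorem 3.1.** *Let $C$ be a nonempty convex subset of a real Hilbert space, let $T:C\to C$ be asymptotically nonexpansive, and let $p\in F(T)$. Assume (1.2), define $\{x_n\}$ by (1.1), and put*
$$R:=\frac{K\|x_1-p\|}{\sqrt{a(1-b)}}.$$
*Then, for every $n\ge1$,*

(i) $\displaystyle\min_{1\le j\le n}\|x_j-T^jx_j\|\le R/\sqrt n$;

(ii) $\displaystyle\min_{1\le j\le n}\|x_{j+1}-x_j\|\le bR/\sqrt n$;

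(iii) $\displaystyle\min_{1\le j\le n}\|x_{j+1}-T^jx_{j+1}\|\le KR/\sqrt n$;

(iv) $\displaystyle\min_{1\le j\le n}\|x_j-Tx_j\|\le(1+k_1K)R/\sqrt n$.

*Moreover, all four residual sequences are square summable, and all four minima are $o(1/\sqrt n)$.*

*Proof.* Set
$$r_n:=\|x_n-T^nx_n\|,\qquad c:=a(1-b),\qquad E_n:=\|x_n-p\|^2+c\sum_{j=1}^{n-1}r_j^2.$$
Apply (2.1) with $u=x_n-p$, $v=T^nx_n-p$ and $t=\alpha_n$. As $c\le\alpha_n(1-\alpha_n)$ and $\|v\|\le k_n\|u\|$, we get
$$\|x_{n+1}-p\|^2+cr_n^2\le k_n^2\|x_n-p\|^2. \tag{3.1}$$
Since $k_n\ge1$, this gives $E_{n+1}\le k_n^2E_n$. Hence $E_n\le K^2E_1=cR^2$ for all $n$, and so
$$\sum_{j=1}^\infty r_j^2\le R^2. \tag{3.2}$$

The point $x_{n+1}$ lies on the segment from $x_n$ to $T^nx_n$. Therefore
$$\|x_{n+1}-x_n\|=\alpha_nr_n\le br_n, \tag{3.3}$$
and the triangle inequality through $T^nx_n$ gives
$$\|x_{n+1}-T^nx_{n+1}\|\le(1-\alpha_n)r_n+k_n\alpha_nr_n\le Kr_n. \tag{3.4}$$
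The triangle inequality through $T^{n+1}x_{n+1}$ now gives
$$\|x_{n+1}-Tx_{n+1}\|\le r_{n+1}+k_1\|T^nx_{n+1}-x_{n+1}\|\le r_{n+1}+k_1Kr_n, \tag{3.5}$$
while $\|x_1-Tx_1\|=r_1$.

By (3.2)–(3.5) and the triangle inequality in $\ell^2$, the four residual sequences have $\ell^2$ norms at most $R$, $bR$, $KR$ and $(1+k_1K)R$, respectively. Lemma 2.2 finishes the proof. $\square$

**Remark 3.2.** (a) Taking the minimum last also avoids a gap in [9]. There, (3.9) and (3.10) pass from an inequality $u_j\le v_j+w_j$ to $\min u_j\le\min v_j+\min w_j$. This is not valid in general, since the two minima on the right may occur at different indices. The theorem itself is unaffected, as the proof above shows.

(b) The rate $O(1/n)$ announced in the abstract of [9] holds for the *squares* of the four minima. For the minima in (i) and (ii) themselves, the exponent $1/2$ cannot be increased, even for linear isometries.

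To see this, regard $C=H=L^2((0,1);\mathbb C)$ as a real Hilbert space, fix $\delta>0$, and take
$$(Tf)(t)=e^{2it}f(t),\qquad\alpha_n=\tfrac12,\qquad x_1(t)=t^{\delta-1/2}.$$
Then
$$r_n^2=\int_0^1 4\sin^2(nt)\prod_{j<n}\cos^2(jt)\;t^{2\delta-1}\,dt.$$
For $0<t\le n^{-3/2}$ we have $2\sin(nt)\ge nt$, and the product is at least $1-t^2\sum_{j<n}j^2\ge2/3$. Thus
$$r_n^2\ge\frac23\,n^2\int_0^{n^{-3/2}}t^{2\delta+1}\,dt=\frac{n^{-1-3\delta}}{3(1+\delta)}.$$
The right side decreases with $n$, so it also bounds $\min_{j\le n}r_j^2$ from below. Since $\delta>0$ is arbitrary and $\|x_{j+1}-x_j\|=r_j/2$, the claim follows. We make no optimality claim for (iii) or (iv).

## 4. Final remarks

The proof uses neither the closedness of $C$ nor the completeness of $H$. Under (1.2) with $k_n\ge1$, parts (i) and (ii) require of $T$ only that
$$\|T^nx-p\|\le k_n\|x-p\|\qquad(x\in C,\ n\ge1)$$
for one fixed point $p$. They therefore hold for asymptotically quasi-nonexpansive mappings (compare [9, Rem. 3.2(d)]). Lipschitz continuity enters only in (3.4) and (3.5). If the powers of such a mapping have a common Lipschitz constant $L\ge1$, the same two lines give (iii) and (iv) with constants $LR$ and $(1+L^2)R$.
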